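# The Exact Worst Case of a Policy Iteration Step in Discrete-Time Linear-Quadratic Control with Random Coefficients, with an Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy iteration for the entropy-regularized discrete-time linear-quadratic (LQ) problem with an $n$-dimensional state and random coefficients that may depend on the whole past. We prove that one iteration reduces a relative error $e$ to at most
$$\Phi_n(e)=e\,\tanh^2\!\big((2n-1)\operatorname{artanh}\sqrt e\big),$$
and that this bound is best possible for every $n$ and every $e\in(0,1)$. It does not involve the horizon, the number of controls, the temperature or the law of the coefficients. For mean–variance asset-liability management with dependent returns, we deduce that the worst-case number of iterations for accuracy $\varepsilon$ is $\log_2\kappa+\log_2\ln(1/\varepsilon)+O(1)$, where $\kappa\ge 2$ bounds the initial cost ratio. In the model of Li (2024), where the stated guarantee is one iteration per period, two iterations reach the optimum.

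## 1 Introduction

Many reinforcement learning (RL) algorithms alternate between evaluating a policy and improving it. Wang and Zhou (2020) studied this iteration for the entropy-regularized mean–variance problem in continuous time. With constant coefficients and a suitable Gaussian start, it ends after two steps. Cui et al. (2023) considered the discrete-time problem. Li (2024) treated a discrete-time LQ system with one controlled state, one exogenous state and multiplicative white noise, and showed that the optimal policy is Gaussian. For the associated asset-liability problem, that paper proved that the iterated policy is optimal at period $t$ after $T-t$ rounds.

This guarantee grows with the number of periods $T$, and it excludes dependent returns such as those of regime-switching or stochastic volatility models. Optimal mean–variance strategies for dependent returns are well understood (Schweizer (1995), Černý and Kallsen (2007)). Less is known about how fast policy iteration finds them.

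For deterministic regulators, policy iteration is Newton's method and converges quadratically near the solution (Kleinman (1968), Hewer (1971)). Rodríguez et al. (2026) gave a local quadratic bound with constants explicit in the system matrices. Guo et al. (2023) proved local superlinear convergence in the presence of entropy. For random coefficients, monotone convergence of the iteration has been used to construct Riccati solutions; see, for example, Meng (2011). Molla and Qiu (2026) obtained an exponential rate for non-Markovian problems with uncontrolled volatility. Closest to our application, Cheng et al. (2026) proved convergence for exploratory mean–variance selection under stochastic volatility, together with a local quadratic rate in a parametric family. The constants in these rates depend on the model.

We show that, when the error is measured relative to the value itself, the state dimension is the only parameter needed, and we determine the worst case of one step exactly (Theorem 2). For a scalar state the bound is $e_{j+1}\le e_j^2$, and it remains sharp after any number of steps. In dimension $n$ the best constant of quadratic convergence is $(2n-1)^2$. For asset-liability management we determine the worst-case number of iterations up to an additive constant (Theorem 3). Throughout, policy evaluation is exact.

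The upper bound applies a scalar function to the current value matrix so as to obtain a supersolution for the next policy. This follows the Bellman function method of harmonic analysis (Nazarov et al. (2001)). We also use Loewner's criterion for matrix monotonicity and a polynomial construction of Bernstein–Szegő type (Szegő (1975)). The extremal systems were suggested by the Newton method of Wilson (1969) for spectral factorization. They run the classical square-root iteration on $n$ separated time scales.

Section 2 sets up the exploratory problem, and Section 3 describes the financial model. Section 4 states the main results, Section 5 evaluates the bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Formulation

Fix a filtration $(\mathcal F_t)_{t=0}^T$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A prime denotes transposition and $\preceq$ the semidefinite order. Relations between random variables hold almost surely. The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^m$ satisfy
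$$x_{t+1}=A_tx_t+B_tu_t,\qquad t=0,\dots,T-1. \tag{1}$$
The running cost is $|C_tx_t+D_tu_t|^2$ and the terminal cost is $x_T'Q_Tx_T$. The matrices $A_t,B_t,C_t,D_t$ are $\mathcal F_{t+1}$-measurable, with bounded conditional second moments given $\mathcal F_t$. The matrix $Q_T\succeq0$ is bounded and $\mathcal F_T$-measurable. No independence or Markov property is assumed.

A policy $\pi$ draws $u_t$ from a density $\pi_t(\cdot\,;x_t)$, which may also depend on $\mathcal F_t$. The draws use auxiliary randomness independent of $\mathcal F_T$. The policy is admissible if, from every initial time and state, all $|u_s|^2$ and $\ln\pi_s(u_s;x_s)$ are integrable. At temperature $\lambda>0$, its value from $x_t=x$ is
$$J^\pi(t,x)=\mathbb E_t\Big[x_T'Q_Tx_T+\sum_{s=t}^{T-1}\big(|C_sx_s+D_su_s|^2+\lambda\ln\pi_s(u_s;x_s)\big)\Big].$$

For a bounded $\mathcal F_{t+1}$-measurable $M\succeq0$ and an $\mathcal F_t$-measurable gain $K$, put
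$$G_t(M)=\mathbb E_t[D_t'D_t+B_t'MB_t],\qquad H_t(M)=\mathbb E_t[C_t'D_t+A_t'MB_t],$$
$$\mathcal L_t(K,M)=\mathbb E_t\big[(C_t+D_tK)'(C_t+D_tK)+(A_t+B_tK)'M(A_t+B_tK)\big].$$
If $G_t(M)$ is invertible, completing the square shows that $\mathcal K_t(M)=-G_t(M)^{-1}H_t(M)'$ minimizes $\mathcal L_t(\cdot,M)$ in the semidefinite order. The Riccati recursion is
$$P_T=Q_T,\qquad K_t^*=\mathcal K_t(P_{t+1}),\qquad P_t=\mathcal L_t(K_t^*,P_{t+1}). \tag{2}$$
We assume that $G_t^*:=G_t(P_{t+1})$ has a bounded inverse at each step. The boundedness assumptions only ensure integrability. None of their constants enters our estimates.

**Theorem 1.** *The least value over admissible policies is*
$$J^*(t,x)=x'P_tx+\frac\lambda2\,\mathbb E_t\sum_{s=t}^{T-1}\ln\det\frac{G_s^*}{\pi\lambda},$$
*and it is attained by* $\pi_t^*(\cdot\,;x)=\mathcal N\big(K_t^*x,\tfrac\lambda2(G_t^*)^{-1}\big)$. *Every optimal policy agrees with* $\pi^*$ *along its own trajectory.*

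*Proof.* See Appendix B. □

In the products $\pi\lambda$ and $2\pi$, the letter $\pi$ is the usual constant. Theorem 1 follows from a standard verification argument and is included for completeness. The system of Li (2024) is the case
$$A_t=\operatorname{diag}(A+Cw_t^x,\ \bar A+\bar Cw_t^y),\qquad B_t=\begin{pmatrix}B+Dw_t^x\\0\end{pmatrix}, \tag{3}$$
with no running cost and noise correlation $\rho$. Here the off-diagonal entry of $\mathbb E_t[A_t'P_{t+1}A_t]$ is $(A\bar A+\rho C\bar C)P_{t+1,12}$. The factor $\rho$ is missing in Theorem 1 of that paper. This does not affect its application, where $C=0$.

## 3 Mean–Variance Asset-Liability Management with Dependent Returns

A market has a risk-free asset with deterministic gross return $r_f>0$ and $m$ risky assets with excess returns $r_t\in\mathbb R^m$. A liability grows by the factor $q_t$. Both $r_t$ and $q_t$ are $\mathcal F_{t+1}$-measurable, and they may depend on each other and on the past. Wealth and liability follow
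$$X_{t+1}=r_fX_t+r_t'u_t,\qquad l_{t+1}=q_tl_t.$$

As in Li and Ng (2000) and Li (2024), minimizing $\operatorname{Var}(X_T-l_T)$ for a given mean leads to the cost $(X_T-\gamma-l_T)^2$ with a multiplier $\gamma$. Put $x_t=X_t-\gamma r_f^{-(T-t)}$. The exploratory problem for $z_t=(x_t,l_t)'$ is that of Section 2, with no running cost and
$$A_t=\begin{pmatrix}r_f&0\\0&q_t\end{pmatrix},\qquad B_t=\begin{pmatrix}r_t'\\0\end{pmatrix},\qquad Q_T=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{4}$$
We keep the assumptions of that section. Theorem 1 gives $G_t^*=\mathbb E_t[P_{t+1,11}r_tr_t']$ and
$$\pi_t^*(\cdot\,;x,l)=\mathcal N\Big(-(G_t^*)^{-1}\mathbb E_t\big[r_t(r_fP_{t+1,11}x+q_tP_{t+1,12}l)\big],\ \tfrac\lambda2(G_t^*)^{-1}\Big).$$
The multiplier only shifts the initial state, so one computation of the gains serves every target mean.

We measure the size of the liability by $S_T=1$ and $S_t=\mathbb E_t[q_t^2S_{t+1}]$. Thus $\mathbb E_t[l_T^2]=S_tl_t^2$.

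## 4 Policy Iteration Algorithm

### 4.1 Policy improvement and its exact rate

Call a policy *linear Gaussian* if $\pi_t(\cdot\,;x)=\mathcal N(K_tx,\Sigma_t)$, where $K_t,\Sigma_t,\Sigma_t^{-1}$ are bounded and $\mathcal F_t$-measurable. Start from any such $\pi^0$. Given $\pi^j$, let $\pi_t^{j+1}(\cdot\,;x)$ be the density $p$ that minimizes
$$\int\Big(\mathbb E_t\big[|C_tx+D_tu|^2+J^{\pi^j}(t+1,A_tx+B_tu)\big]+\lambda\ln p(u)\Big)p(u)\,du. \tag{5}$$

**Lemma 1.** *Every* $\pi^j$ *is linear Gaussian, and* $J^{\pi^j}(t,x)=x'M_t^jx+f_t^j$ *with* $f_t^j$ *independent of* $x$. *The coefficients satisfy*
$$M_T^j=Q_T,\quad M_t^j=\mathcal L_t(K_t^j,M_{t+1}^j),\quad K_t^{j+1}=\mathcal K_t(M_{t+1}^j),\quad \Sigma_t^{j+1}=\tfrac\lambda2G_t(M_{t+1}^j)^{-1}.$$
*Moreover,* $P_t\preceq M_t^{j+1}\preceq M_t^j$ *and* $J^{\pi^{j+1}}\le J^{\pi^j}$. *If* $M_s^j\preceq(1+\eta)P_s$ *for all* $s$, *then*
$$0\le J^{\pi^{j+1}}(t,x)-J^*(t,x)\le\eta\Big(x'P_tx+\frac{\lambda m(T-t)}2\Big). \tag{6}$$

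*Proof.* See Appendix C. □

Define the *relative error* of $\pi^j$ by
$$e_j=\min\{e\in[0,1]:\ (1-e)M_t^j\preceq P_t\text{ for all }t\}.$$
This is the largest avoidable fraction of the quadratic cost, over all times, states and histories. If $e_j<1$, then (6) holds with $\eta=e_j/(1-e_j)$. If $P_t$ is uniformly positive definite for $t<T$, then $e_0<1$ for every $\pi^0$.

For $0<e<1$, let $W_{n,j}(e)$ be the supremum of $e_j$ over all problems of Section 2 with state dimension $n$ and all $\pi^0$ with $e_0\le e$. Define
$$\Phi_n(\tanh^2\theta)=\tanh^2\theta\,\tanh^2\big((2n-1)\theta\big),\qquad\theta\ge0.$$
For example, $\Phi_1(e)=e^2$ and $\Phi_2(e)=e^2(3+e)^2/(1+3e)^2$.

**Theorem 2.** (i) *If* $e_j<1$, *then*
$$e_{j+1}\le\Phi_n(e_j)\le(2n-1)^2e_j^2. \tag{7}$$
(ii) *For all* $n,j\ge1$ *and* $\theta>0$,
$$W_{n,j}(\tanh^2\theta)\ge\tanh^2\Big[\operatorname{artanh}\big(\tanh^{2^j}(n\theta)\big)-\operatorname{artanh}\big(\tanh^{2^j}((n-1)\theta)\big)\Big]. \tag{8}$$
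*Consequently, for all* $n,j\ge1$ *and* $0<e<1$,
$$W_{n,1}(e)=\Phi_n(e),\qquad W_{1,j}(e)=e^{2^j}.$$

*Proof.* See Appendices D and E. □

Since $\Phi_n(e)/e^2\to(2n-1)^2$ as $e\to0$, the constant in (7) is also optimal.

**Corollary 1.** *Let* $e_0=\tanh^2\theta\in(0,1)$, $N=2n-1$ *and* $j_0=\lceil\cosh^2(N\theta)\max\{0,\ln(2N^2e_0)\}\rceil$. *Then* $N^2e_{j_0+i}\le2^{-2^i}$ *for all* $i\ge0$, *whatever the horizon.*

*Proof.* By (7), each step multiplies the error by at most $1-\cosh^{-2}(N\theta)$. Hence $N^2e_{j_0}\le1/2$. Now iterate $N^2e_{j+1}\le(N^2e_j)^2$. □

### 4.2 Convergence in the asset-liability model

Because the liability is exogenous, the count in Corollary 1 can be replaced by a sharp one. Suppose that, for some $\kappa>1$, the initial policy satisfies
$$z'M_t^0z\le\kappa\,(z'P_tz+S_tl^2)\qquad\text{for all }t\text{ and }z=(x,l)'. \tag{9}$$
Every linear Gaussian policy satisfies (9) for some $\kappa$ when $P_{t,11}$ and $S_t$ are bounded away from zero.

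**Theorem 3.** *Consider model* (4), *assume* (9), *and let* $0<\varepsilon\le1/3$. *If*
$$j\ge\lceil\log_2\kappa\rceil+\lceil\log_2\ln(1/\varepsilon)\rceil+3,$$
*then, for all* $t$ *and* $z$,
$$0\le J^{\pi^j}(t,z)-J^*(t,z)\le\varepsilon\big(z'P_tz+14\kappa S_tl^2+\lambda m(T-t)\big). \tag{10}$$
*Conversely, if* $j<\log_2(\kappa-1)+\log_2\ln(1/\varepsilon)$, *there are a market, a horizon and an initial policy satisfying* (9) *for which* (10) *fails.*

*Proof.* See Appendix F. □

For $\kappa\ge2$ the two thresholds differ by less than six.

As an example, take $K^0=0$ and suppose that $P_{t,11}\ge r_f^{2(T-t)}/v$ for a constant $v\ge1$. Since $P_{t,22}\le M^0_{t,22}=S_t$, the triangle inequality gives
$$\sqrt{z'M_t^0z}\le r_f^{T-t}|x|+\sqrt{S_t}\,|l|\le\sqrt v\,\big(\sqrt{z'P_tz}+2\sqrt{S_t}\,|l|\big).$$
Thus (9) holds with $\kappa=5v$, however often the portfolio is rebalanced.

With independent returns and a deterministic initial wealth gain, the iteration terminates.

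**Proposition 1.** *Let* $x_{t+1}=a_tx_t+b_tu_t$ *and* $l_{t+1}=q_tl_t$ *be scalar states, with no running cost and deterministic* $Q_T$. *Suppose that* $(a_t,b_t)$ *is independent of* $\mathcal F_t$ *and that the first column of* $K_t^0$ *is deterministic. Then* $\pi^2=\pi^*$ *for every horizon.*

*Proof.* See Appendix G. □

This is a discrete-time counterpart, with a liability, of the two-step convergence in Wang and Zhou (2020). It covers (3) and the initial policies of Li (2024). The formulas in Theorem 3 of that paper still depend on the initial gain when $2\le j<T-t$. They are derived by one Bellman backup per round, whereas (5) uses the full value $J^{\pi^j}$ of the current policy.

## 5 Numerical Illustration

The table evaluates the exact worst-case error $\Phi_n(e)$ after one iteration.

| $e$ | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| $0.5$ | $0.25$ | $0.49$ | $0.4997$ |
| $0.1$ | $0.01$ | $0.0569$ | $0.0859$ |
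| $0.01$ | $0.0001$ | $0.00085$ | $0.00215$ |

For one year of daily rebalancing, the guarantee in Li (2024) is 252 rounds. In the same model, Proposition 1 gives two iterations. In any dependent market with $v=2$, Theorem 3 shows that 11 iterations from $K^0=0$ give (10) with $\varepsilon=10^{-6}$.

## 6 Conclusion

The worst case of one policy iteration step in exploratory LQ control depends only on the current relative error and the state dimension, and it equals $\Phi_n$. This yields guarantees free of the horizon, and a sharp iteration count for asset-liability management.

For general systems with $n\ge2$ we have not determined $W_{n,j}$ when $j\ge2$. It lies between the right side of (8) and the $j$-fold composition of $\Phi_n$. At a fixed initial error, the former shows that a number of steps linear in $n$ can be necessary, while Corollary 1 gives a number exponential in $n$. Closing this gap and allowing for statistical error in policy evaluation are left open.

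## Appendix A. A Lemma

**Lemma 2.** *Let* $\theta>0$, $\kappa=\cosh^2\theta$, $N=2n-1$ *and* $\Lambda=\cosh^2(N\theta)$. *There are* $b\in\mathbb R$, $c_k\in(0,1)$ *and* $\mu_k>0$ *such that*
$$\phi(r)=br-r^2-\sum_{k=1}^{n-1}\mu_k\frac r{r-c_k}$$
*has the following properties.*

(a) $\phi(1)>0$ *and* $\phi(\kappa)/\phi(1)=\kappa\Lambda/(\Lambda+\kappa-1)$.

(b) $\phi(R_1)\preceq\phi(R_2)$ *for all symmetric* $n\times n$ *matrices with* $I\preceq R_1\preceq R_2\preceq\kappa I$.

*Proof.* **Step 1: the poles.** For real $\alpha$, put $c=\cos^2\alpha$ and
$$\begin{aligned}Z(\alpha)&=\sinh^N(\theta+i\alpha)\cosh(N\theta-i\alpha)\\&=(\sinh\theta\cos\alpha+i\cosh\theta\sin\alpha)^N\big(\cosh(N\theta)\cos\alpha-i\sinh(N\theta)\sin\alpha\big).\end{aligned}$$
This is a homogeneous polynomial of degree $2n$ in $\cos\alpha$ and $i\sin\alpha$ with real coefficients. Hence
$$Z=U(c)+i\sin\alpha\cos\alpha\,V(c)$$
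for real polynomials with $\deg U\le n$ and $\deg V\le n-1$.

Expanding $Z$ in exponentials shows that its terms of frequency $\pm2n$ sum to $2^{1-2n}i\sin(2n\alpha)$. Therefore $\deg U\le n-1$, and $V$ is monic of degree $n-1$. Write $V(c)=c^{n-1}-\sigma c^{n-2}+\cdots$, with $\sigma=0$ if $n=1$. Computing $|Z|^2$ gives
$$U(c)^2+c(1-c)V(c)^2=(\kappa-c)^N(\Lambda-1+c). \tag{11}$$
Comparing the coefficients of $c^N$ gives
$$2\sigma=N\kappa-\Lambda. \tag{12}$$

On $[0,\pi/2]$ the function $Z$ does not vanish. Its continuous argument runs from $0$ to $(N-1)\pi/2=(n-1)\pi$. For $1\le k\le n-1$, let $\alpha_k$ be the first point where the argument equals $(k-\frac12)\pi$, and put $c_k=\cos^2\alpha_k$. Then $1>c_1>\dots>c_{n-1}>0$ and $U(c_k)=0$, and $V(c_k)$ has sign $(-1)^{k-1}$.

Put $\chi(r)=\prod_k(r-c_k)$ and $\chi_k=\prod_{l\ne k}(c_k-c_l)$. Since $\chi_k$ also has sign $(-1)^{k-1}$, the numbers $\rho_k=V(c_k)/\chi_k$ are positive. Expand $V/\chi=1+\sum_k\rho_k/(r-c_k)$ at infinity, and evaluate (11) at $c_k$. This gives
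$$\sum_k\rho_k=\sum_kc_k-\sigma,\qquad c_k(1-c_k)\rho_k^2\chi_k^2=(\kappa-c_k)^N(\Lambda-1+c_k). \tag{13}$$

**Step 2: proof of (a).** Define
$$\nu_k=\frac{\rho_k}{\Lambda-1+c_k},\qquad\mu_k=\nu_k(\kappa-c_k)(1-c_k),\qquad b=2n\kappa-2\sum_kc_k+\sum_k\rho_k.$$
By (12) and (13), $b=\kappa+\Lambda-\sum_k\rho_k$. Substitution yields
$$\phi(1)=(\Lambda+\kappa-1)\Big(1-\sum_k\nu_k\Big),\qquad\phi(\kappa)=\kappa\Lambda\Big(1-\sum_k\nu_k\Big).$$
Also,
$$\Lambda-1=N\kappa-1-2\sigma>2(n-1)-2\sigma\ge2\sum_k\rho_k.$$
Hence $\sum_k\nu_k<1/2$, and (a) follows.

**Step 3: proof of (b).** Let $R$ be symmetric with eigenvalues $r_1,\dots,r_n\in[1,\kappa]$. We use the Daleckii–Krein formula (Bhatia (1997), Theorem V.3.3). In an eigenbasis of $R$, the derivative of $\phi$ at $R$ in a symmetric direction $X$ is the entrywise product of $X$ with the matrix of divided differences
$$\phi[r_i,r_l]=b-r_i-r_l+\sum_k\frac{\mu_kc_k}{(r_i-c_k)(r_l-c_k)}.$$
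Entrywise products of positive semidefinite matrices are positive semidefinite. By integration along the segment from $R_1$ to $R_2$, it therefore suffices to show that $(\phi[r_i,r_l])\succeq0$.

For $v\in\mathbb R^n$ put $a_0=\sum_iv_i$, $a_1=\sum_iv_ir_i$ and $\zeta_k=\sum_iv_i/(r_i-c_k)$. Then
$$\sum_{i,l}v_iv_l\,\phi[r_i,r_l]=ba_0^2-2a_0a_1+\sum_k\mu_kc_k\zeta_k^2. \tag{14}$$
Let $p(r)=\prod_i(r-r_i)$ and $d_k=p(c_k)/\chi_k$. Partial fractions give
$$\frac{p(r)}{\chi(r)}=r-\sum_ir_i+\sum_kc_k+\sum_k\frac{d_k}{r-c_k}.$$
The left side vanishes at each $r_i$, so $a_1=(\sum_ir_i-\sum_kc_k)a_0-\sum_kd_k\zeta_k$. Insert this into (14) and minimize over the $\zeta_k$. The form is then at least
$$\Big(b-2\sum_ir_i+2\sum_kc_k-\sum_k\frac{d_k^2}{\mu_kc_k}\Big)a_0^2. \tag{15}$$
Since $0<r_i-c_k\le\kappa-c_k$, the second identity in (13) gives
$$\frac{d_k^2}{\mu_kc_k}\le\frac{(\kappa-c_k)^{2n}}{\chi_k^2\mu_kc_k}=\rho_k.$$
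Together with $\sum_ir_i\le n\kappa$ and the definition of $b$, this shows that (15) is nonnegative. □

## Appendix B. Proof of Theorem 1

Completing the square in (2) gives
$$\mathbb E_s\big[|C_sx+D_su|^2+(A_sx+B_su)'P_{s+1}(A_sx+B_su)\big]=x'P_sx+(u-K_s^*x)'G_s^*(u-K_s^*x).$$
The last term equals $-\lambda\ln\pi_s^*(u;x)+\frac\lambda2\ln\det(G_s^*/(\pi\lambda))$.

Under an admissible policy, $(x_s,u_s)$ is square integrable and conditionally independent of $\mathcal F_T$ given $\mathcal F_s$. We may therefore substitute it for $(x,u)$, take $\mathbb E_t$ and sum over $s$. With $J^*$ denoting the stated expression, the sum telescopes to
$$J^\pi(t,x)-J^*(t,x)=\lambda\,\mathbb E_t\sum_{s=t}^{T-1}\int\pi_s(u;x_s)\ln\frac{\pi_s(u;x_s)}{\pi_s^*(u;x_s)}\,du.$$
Each integral is a relative entropy. It is nonnegative and vanishes only when the two densities agree. Finally, $\pi^*$ is admissible because $K_s^*$, $G_s^*$ and $(G_s^*)^{-1}$ are bounded. □

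## Appendix C. Proof of Lemma 1

Suppose that $\pi^j$ is linear Gaussian, and write $G_s^j=G_s(M_{s+1}^j)$. Backward induction gives the stated form of $J^{\pi^j}$, with
$$f_t^j=\mathbb E_t\sum_{s=t}^{T-1}\Big(\operatorname{tr}(G_s^j\Sigma_s^j)-\frac{\lambda m}2-\frac\lambda2\ln\det(2\pi\Sigma_s^j)\Big).$$
The map $\mathcal L_t(K,\cdot)$ is monotone, so inductively $M_t^j\succeq\mathcal L_t(K_t^j,P_{t+1})\succeq P_t$. Hence $G_t^j\succeq G_t^*$ has a bounded inverse.

As in Appendix B, up to a term free of $p$, expression (5) is $\lambda$ times the relative entropy of $p$ with respect to $\mathcal N(\mathcal K_t(M_{t+1}^j)x,\frac\lambda2(G_t^j)^{-1})$. This identifies $\pi^{j+1}$. Another backward induction gives
$$M_t^{j+1}\preceq\mathcal L_t(K_t^{j+1},M_{t+1}^j)\preceq M_t^j.$$
The minimum of (5) is at most its value at $\pi_t^j$, which is $J^{\pi^j}(t,x)$. The same induction therefore gives $J^{\pi^{j+1}}\le J^{\pi^j}$.

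If $M^j\preceq(1+\eta)P$, then $G_s^{j+1}\preceq G_s^j\preceq(1+\eta)G_s^*$. Thus
$$\operatorname{tr}\big(G_s^{j+1}(G_s^j)^{-1}\big)-m+\ln\frac{\det G_s^j}{\det G_s^*}\le m\eta.$$
Multiplying by $\lambda/2$ and summing bounds the constant term of $J^{\pi^{j+1}}-J^*$. Its quadratic term is at most $\eta\,x'P_tx$. This proves (6). □

## Appendix D. Proof of Theorem 2(i)

The case $e_j=0$ follows from Lemma 1. Otherwise write $e_j=\tanh^2\theta$, $\kappa=\cosh^2\theta$ and $M_t=M_t^j$. Put $\widetilde M_t=\mathcal L_t(K_t^{j+1},M_{t+1})$. Then
$$P_t\preceq\widetilde M_t\preceq M_t\preceq\kappa P_t.$$

**Step 1: functions of a matrix relative to $P_t$.** Let $P_t\preceq X\preceq\kappa P_t$, so that $X$ and $P_t$ have the same kernel. Define $R=P_t^{-1/2}XP_t^{-1/2}$ on the range of $P_t$, and $R=I$ on its kernel. Then $I\preceq R\preceq\kappa I$. For a continuous function $g$ on $[1,\kappa]$, put
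$$g_t[X]=P_t^{1/2}g(R)P_t^{1/2}.$$
Maximizing over the vector $P_t^{1/2}y$ gives
$$x'g_t[X]x=\max_y\{2y'Xx-y'P_ty\}\qquad\text{for }g(r)=r^2, \tag{16}$$
$$x'g_t[X]x=\max_y\{c\,y'P_ty-(x-y)'X(x-y)\}\qquad\text{for }g(r)=\frac{cr}{r-c},\ 0<c<1. \tag{17}$$

**Step 2: a one-period inequality.** Fix $t$ and abbreviate $A_+=A_t+B_tK_t^{j+1}$ and $C_+=C_t+D_tK_t^{j+1}$. Define $A_*$ and $C_*$ in the same way from $K_t^*$. We claim that the functions in (16) and (17) satisfy
$$g_t[\widetilde M_t]\preceq\mathbb E_t\big[g(1)\,C_+'C_++A_+'\,g_{t+1}[M_{t+1}]\,A_+\big]. \tag{18}$$

First take $g(r)=r^2$. The definition of $K_t^{j+1}$ says that $\mathbb E_t[D_t'C_++B_t'M_{t+1}A_+]=0$. Consequently
$$\widetilde M_t=\mathbb E_t[C_*'C_++A_*'M_{t+1}A_+].$$
Since also $P_t=\mathbb E_t[C_*'C_*+A_*'P_{t+1}A_*]$, we have
$$\begin{aligned}2y'\widetilde M_tx-y'P_ty={}&\mathbb E_t\big[2(C_*y)'C_+x-|C_*y|^2\big]\\&+\mathbb E_t\big[2(A_*y)'M_{t+1}A_+x-(A_*y)'P_{t+1}A_*y\big].\end{aligned}$$
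The first integrand is at most $|C_+x|^2$. By (16) at time $t+1$, the second is at most $(A_+x)'g_{t+1}[M_{t+1}]A_+x$. Maximizing over $y$ proves (18).

Next take $g(r)=cr/(r-c)$. Since $P_t\preceq\mathcal L_t(K_t^{j+1},P_{t+1})$,
$$\begin{aligned}c\,y'P_ty-(x-y)'\widetilde M_t(x-y)\le{}&\mathbb E_t\big[c|C_+y|^2-|C_+(x-y)|^2\big]\\&+\mathbb E_t\big[c(A_+y)'P_{t+1}A_+y-(A_+(x-y))'M_{t+1}A_+(x-y)\big].\end{aligned}$$
The first integrand is at most $\frac c{1-c}|C_+x|^2=g(1)|C_+x|^2$. By (17), the second is at most $(A_+x)'g_{t+1}[M_{t+1}]A_+x$. Maximizing over $y$ again proves (18).

**Step 3: comparison.** For $g(r)=r$, relation (18) is an equality. The function $\phi$ of Lemma 2 is a multiple of $r$ minus a positive combination of the functions in (16) and (17). It therefore satisfies (18) with the inequality reversed. By Lemma 2(b),
$$\phi_t[M_t]\succeq\phi_t[\widetilde M_t]\succeq\mathbb E_t\big[\phi(1)\,C_+'C_++A_+'\,\phi_{t+1}[M_{t+1}]\,A_+\big].$$
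Thus $Y_t=\phi_t[M_t]/\phi(1)$ satisfies $Y_T=Q_T$ and $Y_t\succeq\mathcal L_t(K_t^{j+1},Y_{t+1})$. Backward induction and Lemma 2(b) give
$$M_t^{j+1}\preceq Y_t\preceq\frac{\phi(\kappa)}{\phi(1)}P_t.$$
By Lemma 2(a),
$$e_{j+1}\le1-\frac{\Lambda+\kappa-1}{\kappa\Lambda}=\Big(1-\frac1\kappa\Big)\Big(1-\frac1\Lambda\Big)=\Phi_n(e_j).$$
The second inequality in (7) follows from $\tanh(N\theta)\le N\tanh\theta$. □

## Appendix E. Proof of Theorem 2(ii)

**Step 1: the systems.** For $0<\delta<1$, put
$$\omega_i=\delta^i,\quad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n),\quad\beta_i=\sqrt{2\omega_i},\quad\Gamma_{il}=\frac{\beta_i\beta_l}{\omega_i+\omega_l},\quad P=(\Gamma+\delta I)^{-1}.$$
The matrix $\Gamma$ is the Gram matrix of the functions $\beta_i\exp(-\omega_is)$ on $(0,\infty)$, so $P\succ0$. Also $\Omega\Gamma+\Gamma\Omega=\beta\beta'$, and both $\Gamma$ and $P$ tend to $I$ as $\delta\to0$.

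For $h>0$, consider the deterministic system with one control
$$x_+=x+h(-\Omega x+\beta u),\qquad Q_T=P,\qquad\text{running cost }\ hu^2+x'Px-x_+'Px_+.$$
Put $y=Px$. As $h\to0$, the running cost divided by $h$ tends to $(u-\beta'y)^2+2\delta\,y'\Omega y$. The cost is therefore positive definite for small $h$, and the problem is of the form in Section 2. Its solution is $P_t=P$, $K_t^*=0$ and $G_t^*=h$.

For gains $K_t$, write $L_t=-\Omega+\beta K_t$ and $M_t=P+\Delta_t$. Evaluation and improvement become
$$\Delta_T=0,\qquad\Delta_t=hK_t'K_t+(I+hL_t)'\Delta_{t+1}(I+hL_t),\qquad K_t^+=-\frac{\beta'\Delta_{t+1}(I-h\Omega)}{1+h\beta'\Delta_{t+1}\beta}. \tag{19}$$

**Step 2: the limits $T\to\infty$ and $h\to0$.** Start from a constant gain $K^0$, and compare (19) with the iteration
$$L=-\Omega+\beta K,\qquad L'\Delta+\Delta L+K'K=0,\qquad K^+=-\beta'\Delta. \tag{20}$$
Suppose that the matrices $L$ of iterates $0,\dots,j$ of (20) have all their eigenvalues in the open left half-plane. Step 3 verifies this.

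The stationary form of the evaluation in (19) is $L'\Delta+\Delta L+hL'\Delta L+K'K=0$. By continuity and induction, the stationary iterates $0,\dots,j$ tend to those of (20) as $h\to0$. For small $h$, their matrices $I+hL$ have spectral radius below one.

Fix such an $h$. The iterates of (19) depend on $t$ only through $T-t$. An affine recursion converges if its coefficients converge and its limiting linear part has spectral radius below one. By induction on the iteration number, each iterate of (19) thus tends to its stationary counterpart as $T-t\to\infty$. Moreover, $\Delta_t^0$ increases with $T-t$, so its limit bounds it at every $t$.

**Step 3: the limit $\delta\to0$.** Write a gain as $K=-(k_1\beta_1,\dots,k_n\beta_n)$. If every $k_i>0$, conjugation by $\operatorname{diag}(\sqrt{k_i})$ turns $L$ into a symmetric negative definite matrix. So $L$ is stable.

Equation (20) says that $\Omega\Delta+\Delta\Omega=K'K-K'K^+-(K^+)'K$. Hence
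$$\Delta_{il}=\Gamma_{il}X_{il},\qquad k_l^+=\sum_i\frac{2\omega_i}{\omega_i+\omega_l}X_{il},\qquad X_{il}=k_ik_l-k_ik_l^+-k_i^+k_l.$$
Let $\delta\to0$ while $k$ tends to a positive vector, still denoted by $k$. The linear system for $k^+$ tends to
$$k_l^+=2\sum_{i<l}X_{il}+X_{ll}. \tag{21}$$
This system is triangular, with diagonal entries $1+2s_l>0$, where $s_l=k_1+\dots+k_l$. Therefore $k^+$ converges to its solution.

Summing (21) over $l\le p$ gives $s_p^+=s_p^2-2s_ps_p^+$. In terms of $a_p=1+2s_p$, with $a_0=1$, this is the square-root iteration
$$a_p^+=\tfrac12\big(a_p+a_p^{-1}\big).$$
In particular,
$$k_p^+=\frac{k_p}2\Big(1-\frac1{a_pa_{p-1}}\Big)>0.$$
The argument can thus be repeated, and the hypothesis of Step 2 holds for small $\delta$.

Write $a_p=\exp(2\Theta_p)$, so that $\tanh\Theta_p^+=\tanh^2\Theta_p$. Since $\Gamma\to I$, the matrix $\Delta$ tends to a diagonal matrix with entries
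$$X_{pp}=\frac{k_p^2}{a_pa_{p-1}}=\sinh^2(\Theta_p-\Theta_{p-1}).$$

**Step 4: conclusion.** Take $0<\vartheta<\theta$ and choose the initial $k$ so that $\Theta_p=p\vartheta$. Then $\Delta^0\to(\sinh^2\vartheta)I$ and $P\to I$. For small $\delta$, and then small $h$, we therefore have $e_0\le\tanh^2\theta$ for every $T$.

After $j$ steps, $\tanh\Theta_p=\tanh^{2^j}(p\vartheta)$. Test the definition of $e_j$ at time $0$ on the last coordinate vector, and let $T\to\infty$, $h\to0$ and $\delta\to0$ in this order. This gives $W_{n,j}(\tanh^2\theta)\ge\tanh^2(\Theta_n-\Theta_{n-1})$. Letting $\vartheta\uparrow\theta$ proves (8).

For $n=1$ and $e=\tanh^2\theta$, the right side of (8) is $e^{2^j}$. For $j=1$ it is the square of
$$\frac{\cosh(2n\theta)-\cosh((2n-2)\theta)}{\cosh(2n\theta)+\cosh((2n-2)\theta)}=\tanh\theta\,\tanh((2n-1)\theta).$$
Part (i) gives the matching upper bounds, because $\Phi_n$ is increasing. □

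## Appendix F. Proof of Theorem 3

**Upper bound.** The entries $M_{t,11}^j$ and the first columns of $K_t^j$ form the policy iteration of the scalar problem $x_{t+1}=r_fx_t+r_t'u_t$ with terminal cost $x_T^2$. The Riccati solution of that problem is $P_{t,11}$. By (9) with $l=0$, its initial relative error is at most $1-1/\kappa$.

Put $j_0=\lceil\log_2\kappa\rceil+2$. By Theorem 2 with $n=1$, its error after $j_0$ steps is at most $(1-1/\kappa)^{4\kappa}\le\exp(-4)$. Hence $\Delta=M_t^{j_0}-P_t\succeq0$ satisfies $\Delta_{11}\le P_{t,11}/53$.

Given $z=(x,l)'$, let $z_2=(\bar x,l)'$, where $\bar x$ minimizes $z_2'P_tz_2$, and let $z_1=z-z_2$. Then $z'P_tz=z_1'P_tz_1+z_2'P_tz_2$. Comparison with the zero gain gives $z_2'P_tz_2\le P_{t,22}l^2\le S_tl^2$. Using $\Delta\preceq M_t^0$ and (9), we obtain
$$z'\Delta z\le2z_1'\Delta z_1+2z_2'\Delta z_2\le\frac2{53}z'P_tz+4\kappa S_tl^2=\frac2{53}\big(z'P_tz+106\kappa S_tl^2\big). \tag{22}$$

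Now add $106\kappa\,l_T^2$ to the terminal cost. Because $l$ is uncontrolled, this adds $106\kappa S_tl^2$ to every value function and leaves every $\pi^j$ unchanged. Let $\hat e_j$ be the relative errors of the modified problem. By (22), $\hat e_{j_0}\le2/55$, so $9\hat e_{j_0}<1/3$.

Theorem 2 with $n=2$ gives $9\hat e_{j_0+i}\le3^{-2^i}$. This is at most $\varepsilon$ for $i=\lceil\log_2\ln(1/\varepsilon)\rceil$. Thus (6) applies to the modified problem at iteration $j_0+i$, with $\eta=\varepsilon/8$. It proves (10) for $j=j_0+i+1$, and monotonicity gives (10) for all larger $j$.

**Lower bound.** Let $q_t=0$, and take the initial liability gain to be zero. Then (9) reduces to $M^0_{t,11}\le\kappa P_{t,11}$. There is one risky asset, with independent excess returns. The return is $p$ with probability $1-p$, and $-(1-p)$ with probability $p$. Call the second outcome a crash. The mean return is zero, so $P_{t,11}=r_f^{2(T-t)}$ and $K_t^*=0$.

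Consider policies whose gain is zero after the first crash. Improvement preserves this class. Before the crash, choosing a gain amounts to choosing factors $\xi_0$ (no crash) and $\xi_1$ (crash) for discounted wealth, subject to $(1-p)\xi_0+p\xi_1=1$. The ratio $R_t=M_{t,11}/P_{t,11}$ before the crash satisfies
$$R_T=1,\qquad R_t=(1-p)\xi_0^2R_{t+1}+p\xi_1^2. \tag{23}$$

If $R_{t+1}=1/(1-a)$ with $0<a<1$, the minimizing factors are
$$\xi_0=\frac{1-a}{1-(1-p)a}\in(0,1),\qquad\xi_1=\frac1{1-(1-p)a}.$$
With these factors, (23) is an increasing affine contraction. Its fixed point is $1/(1-(1-p)a^2)$.

Put $e=1-1/\kappa$ and take $p<1/\kappa$. Start from the constant factors given by $(1-p)a^2=e$. Then $R_t^0$ increases to $\kappa$ as $T-t\to\infty$, so (9) holds. As in Step 2 of Appendix E, induction on $j$ gives
$$\lim_{T\to\infty}\big(1-1/R_0^j\big)=(1-p)^{2^j-1}e^{2^j}.$$

If $2^j<(\kappa-1)\ln(1/\varepsilon)$, then $e^{2^j}\ge\exp(-2^j/(\kappa-1))>\varepsilon$. For small $p$ and large $T$, it follows that $M_{0,11}^j-P_{0,11}>\varepsilon P_{0,11}$. Hence (10) fails at $t=0$ for $l=0$ and large $|x|$. □

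## Appendix G. Proof of Proposition 1

By backward induction, $P_{t,11}$ and $M_{t,11}^0$ are deterministic. Since $G_t^*=P_{t+1,11}\mathbb E[b_t'b_t]$ is invertible, $M^0_{t+1,11}\ge P_{t+1,11}>0$. These scalars cancel in the formula for the gain. So $K_t^1$ and $K_t^*$ have the same first column,
$$k_t=-\mathbb E[b_t'b_t]^{-1}\mathbb E[b_t'a_t].$$

Put $\xi_t=a_t+b_tk_t$, so that $\mathbb E_t[\xi_tb_t]=0$. For any gains with first column $k_t$ and second column $\tilde k_t$, evaluation gives $M_{t,11}=\mathbb E[\xi_t^2]M_{t+1,11}$, which is deterministic, and
$$M_{t,12}=\mathbb E_t\big[\xi_t(M_{t+1,11}b_t\tilde k_t+q_tM_{t+1,12})\big]=\mathbb E_t[\xi_tq_tM_{t+1,12}].$$
Neither recursion involves $\tilde k$. Hence $M_t^1$ and $P_t$ have the same first row for all $t$. Both $G_t(M)$ and $H_t(M)$ depend only on that row, and so $\pi^2=\pi^*$. □

## References

Bhatia, R. (1997). *Matrix Analysis*. Springer.

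Černý, A. and Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. *Annals of Probability* 35.

Cheng, M., Chen, Z. and Wang, C. D. (2026). Structural reinforcement learning for continuous-time mean-variance portfolio selection with latent volatility. arXiv:2612.36300.

Cui, X., Li, X., Shi, Y. and Zhao, S. (2023). Discrete-time mean-variance strategy based on reinforcement learning. arXiv:2312.15385.

Guo, X., Li, X. and Xu, R. (2023). Fast policy learning for linear quadratic control with entropy regularization. arXiv:2311.14168.

Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control* 16.

Kleinman, D. (1968). On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control* 13.

Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance* 10.

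Li, L. (2024). Reinforcement learning for a discrete-time linear-quadratic control problem with an application. arXiv:2412.05906.

Meng, Q. (2011). General linear quadratic optimal stochastic control problem driven by a Brownian motion and a Poisson random martingale measure with random coefficients. arXiv:1102.3295.

Molla, H. U. and Qiu, J. (2026). A policy iteration scheme for semilinear stochastic Hamilton–Jacobi–Bellman equations with exponential convergence. arXiv:2607.29024.

Nazarov, F., Treil, S. and Volberg, A. (2001). Bellman function in stochastic control and harmonic analysis. *Operator Theory: Advances and Applications* 129.

Rodríguez, C., Sosa, V. and Becerril, J. (2026). Inexact policy iteration for the undiscounted LQR: explicit constants, error floors, and a certified value-to-policy switching rule. arXiv:2612.16097.

Schweizer, M. (1995). Variance-optimal hedging in discrete time. *Mathematics of Operations Research* 20.

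Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Wang, H. and Zhou, X. Y. (2020). Continuous-time mean–variance portfolio selection: a reinforcement learning framework. *Mathematical Finance* 30.

Wilson, G. (1969). Factorization of the covariance generating function of a pure moving average process. *SIAM Journal on Numerical Analysis* 6.
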